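\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sch}{\mathsf{Sch}}
\newcommand{\Vis}{\mathsf{Vis}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\adom}{\mathsf{Adom}}
\newcommand{\Hand}{\mathsf{Handover}}
\newcommand{\Senior}{\mathsf{Senior}}
\newcommand{\alice}{\mathsf{alice}}
\newcommand{\calN}{\mathcal{N}}

\title{When Do We Need to Crawl Result-Bounded Data Interfaces?\\[.4em]
\large A Trichotomy for Finite Databases with Functional\\ and Unary Inclusion Dependencies}
\author{Claude}
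\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Web service exposes a finite database through lookup methods, which may truncate their results. The existing theory of complete query answering over such services is about relational plans, which make a fixed number of rounds of calls. We study arbitrary \emph{crawlers}: they may loop, count and use negation, as long as they only submit query constants and values that they have received. For schemas with unary inclusion dependencies and functional dependencies (with nonempty left-hand sides), we prove a trichotomy over finite databases. Every Boolean union of conjunctive queries is answered by a monotone plan, or requires $\Theta(n)$ rounds of calls on databases with $n$ facts, or is answered by no crawler at all. All three cases occur, and the numerical values of the result bounds do not affect which one applies. Deciding whether a plan exists and deciding whether a crawler exists are both NP-complete. The gap between constant and linear fails for inclusion dependencies of width two.
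\end{abstract}

\section{Introduction}

Many databases can only be read through \emph{access methods}: the client supplies values for some attributes, and receives matching tuples. A method often has a \emph{result bound}, and then returns only some of the matches. Amarilli and Benedikt~\cite{AB18} asked when a query can be answered completely through such an interface, given integrity constraints on the data. Their answers take the form of \emph{plans}, which are fixed sequences of access commands and relational algebra operations.

\begin{example}\label{ex:plan}
A hospital stores its duty rota in a relation $\Hand(\mathit{from},\mathit{to})$. Both attributes are keys, and $\mathit{to}$ is a foreign key to $\mathit{from}$. There is a method with input $\mathit{from}$, and a method that tests membership in a unary relation $\Senior$. A plan with two calls answers the query $\exists x~\Hand(\alice,x)\wedge\Senior(x)$.
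\end{example}

When infinite databases are allowed, plans lose nothing: if the obtainable data determines the answer to a conjunctive query, then a relational algebra plan computes it~\cite{book,AB18}. But real databases are finite, and real clients can run loops.

\begin{example}\label{ex:loop}
On the same schema, consider $\exists x~\Hand(x,\alice)\wedge\Senior(x)$. No method looks up a predecessor. However, on a finite database the constraints make $\Hand$ a permutation. A client can follow it from $\alice$ until it comes back, and test the last person seen. No plan can do this, as the cycle may be arbitrarily long.
\end{example}

\begin{example}\label{ex:none}
Now drop the key on $\mathit{to}$, and add a method with input $\mathit{to}$ and result bound $100$. No client can answer the query of Example~\ref{ex:loop}: the service may return $100$ junior predecessors and withhold a senior one.
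\end{example}

Thus, knowing whether a plan exists does not tell us whether a query can be answered. Finiteness might be exploited in many other ways, e.g., by comparing the numbers of values retrieved from different tables. Moreover, since services limit the rate of calls, we want to know how long a client must keep calling. Could some query need logarithmically many rounds of calls?

We settle these questions for \emph{unary inclusion dependencies} (UIDs) and \emph{functional dependencies} (FDs), on relations of any arity. This class covers arbitrary keys and single-attribute foreign keys. We allow any \emph{crawler}, i.e., any strategy that only submits constants of the query and values received earlier. It can make any number of calls in parallel in each round.

\begin{theorem}\label{thm:main}
Consider a schema with result bounds whose constraints are UIDs and FDs with nonempty left-hand sides. For every Boolean union of conjunctive queries $Q$, exactly one of the following holds over finite databases:
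\begin{enumerate}
\item A monotone plan answers $Q$.
\item A crawler answers $Q$ in $n+1$ rounds on databases with $n$ facts, and every crawler that answers $Q$ needs $\Omega(n)$ rounds in the worst case.
\item No crawler answers $Q$.
\end{enumerate}
It is NP-complete to decide whether (1) holds, and to decide whether one of (1) and (2) holds. The case does not depend on the numerical values of the result bounds. It is also unchanged if the service promises to return the top results of a hidden ranking of its facts.
\end{theorem}

The proof gives an explicit test, shown in Table~\ref{tab:results}. We first close the constraints under finite implication. We then close the \emph{access methods} in a similar way, by adding a reverse method whenever a walk around a cycle can simulate it (Section~\ref{sec:closure}). In this sense, Example~\ref{ex:loop} shows the only advantage that crawlers have over plans.

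The main work is to prove the lower bounds. We need two finite databases that disagree on the query and give exactly the same responses. Section~\ref{sec:completion} shows how to complete an instance to a finite model while controlling which values are accessible. Section~\ref{sec:trades} shows how to create a match of the query by rearranging facts that the client cannot see. Section~\ref{sec:lower} combines these tools to prove the theorem. Section~\ref{sec:wider} shows that the trichotomy does not extend to wider inclusion dependencies, and we conclude in Section~\ref{sec:conc}.

\paragraph{Related work.}
Answering queries with access methods goes back to~\cite{RSU,Li}, and its connection to determinacy~\cite{NSV} is developed in~\cite{book}. The closest work is~\cite{AB18}. For UIDs and FDs, its conference version gives an EXPTIME bound for the existence of a monotone plan, over finite and over unrestricted instances. For plans with negation it leaves decidability open. It shows that the values of the bounds are irrelevant to such plans over unrestricted instances, and conjectures that its results on such plans carry over to finite instances. Corollary~\ref{cor:ra} answers the finite versions of these questions for our constraints. Clients with loops are not considered in~\cite{AB18}.

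Recursive plans are a classical way to obtain \emph{as many answers as possible}~\cite{DGL}. We use the same exhaustive crawl, but ask when it gives the complete answer and when it can be avoided. Optimal crawling of a single top-$k$ table is studied in~\cite{Sheng}, for a different kind of interface. Finite and unrestricted monotonic determinacy over views are separated in~\cite{BKMO}, using a recursive query.

Reversing cycles of UIDs and FDs is due to Cosmadakis, Kanellakis and Vardi~\cite{CKV}. It was extended to finite query answering for description logics~\cite{Rosati,ILS}, and for UIDs and FDs of any arity~\cite{AB15}; we use the last result in our NP upper bound. Our constructions borrow three ideas. Padding an access with fresh tuples that agree on the determined positions comes from~\cite{AB18}. Building finite models from solutions of linear systems is standard for counting logics~\cite{PH}. Our ``boxes'' are direct products as in~\cite{Fagin}, and play a role similar to the dense relations of~\cite{AB15}.

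\section{Preliminaries}\label{sec:prelim}

\paragraph{Data and queries.}
An \emph{instance} is a set of facts, finite unless stated otherwise. A \emph{position} is a relation together with one of its attributes. We write $g_p$ for the value of a fact $g$ at position $p$. The \emph{column} $I_p$ is the set of values at $p$ in $I$, and $\adom(I)$ is the set of all values of $I$. Instances $I,J$ are \emph{column-disjoint} if $I_p\cap J_p=\emptyset$ for all $p$.

Queries are Boolean and may mention finitely many \emph{constants}. Homomorphisms must fix the constants of the query under study, and $I\to J$ means that there is a homomorphism from $I$ to $J$. A \emph{UCQ} is a union of conjunctive queries. We write $sD$ for the disjoint union of $D$ with $s-1$ copies of $D$ on fresh, non-constant values.

\paragraph{Integrity constraints.}
A UID $p\sqsubseteq q$ asserts that $I_p\subseteq I_q$. We close $\sqsubseteq$ under reflexivity and transitivity, and say that $q$ is \emph{above} $p$. A \emph{class} is a maximal set of positions that are all above one another. A value is \emph{saturated} in $I$ if the set of positions where it occurs is closed upwards; this set may be empty. So $I$ satisfies the UIDs iff all values are saturated.

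An FD $X\to p$ asserts that two facts of a relation that agree on the positions $X$ also agree on $p$. \emph{Throughout the paper, $X$ is nonempty.} We write $\cl(X)$ for the set of positions that $X$ determines, and $p\leftrightarrow q$ if $p$ and $q$ determine each other. We will often use the following observation: the FDs are preserved by renaming each column injectively, and by taking unions of column-disjoint instances.

A \emph{model} is a finite instance satisfying the constraints. An instance $D$ \emph{entails} $Q$ if $Q$ holds in every model $M$ with $D\to M$.

\paragraph{Finite closure.}
Draw an edge from $p$ to $q$ if $p\sqsubseteq q$ or $p\in\cl(q)$. In a model, this edge implies $|I_p|\le|I_q|$. If the edge lies on a cycle, then equality holds, and so does the converse dependency. Adding such converses until nothing changes gives, in polynomial time, the \emph{finite closure} $\Sigma^*$ of the constraints $\Sigma$~\cite{CKV}. It has the same models as $\Sigma$. From now on, $\sqsubseteq$ and $\cl$ refer to $\Sigma^*$. We call the strongly connected components of its graph \emph{clusters}. Within a cluster, $p\sqsubseteq q$ implies $q\sqsubseteq p$, and $p\in\cl(q)$ implies $p\leftrightarrow q$.

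\begin{theorem}[\cite{AB15}; stated for UCQs in~\cite{AB18}]\label{thm:ab}
An instance $D$ entails a UCQ $Q$ iff $Q$ holds in every finite or infinite instance $I$ that satisfies $\Sigma^*$ and has $D\to I$.
\end{theorem}

\paragraph{Access model.}
A \emph{schema} $\Sch$ consists of relations, constraints and methods. A \emph{method} has a relation, a possibly empty set of \emph{input positions}, and optionally a result bound $b\ge1$. An \emph{access} gives values to the input positions. If the method is unbounded, the access returns all matching facts. Otherwise it returns any $b$ of them, or all of them if there are fewer. An \emph{access selection} fixes one such output for each access. It is \emph{ranked} if it always returns the first matches in some linear order on the facts. We let $k\ge 1$ be at least as large as all bounds of the schema.

\paragraph{Crawlers and plans.}
A \emph{crawler} is a strategy, not necessarily computable, that works in rounds and finally outputs true or false. In each round it performs a set of accesses, using only \emph{known} values: constants, and values returned in earlier rounds. It \emph{answers} $Q$ if its output is correct on every model and every access selection. The \emph{exhaustive crawl} performs all possible accesses in each round, until no new fact appears. On $n$ facts it takes at most $n+1$ rounds.

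An \emph{RA-plan}~\cite{AB18} is a fixed sequence of relational algebra operations and of access commands, each of which calls a method on all tuples of a temporary table. It may use the constants of $Q$. It is \emph{monotone} if it does not use difference. A plan with $d$ access commands is a crawler with $d$ rounds. Conversely, a monotone plan can run any fixed number of rounds of the exhaustive crawl, and evaluate a UCQ on the result.

\section{Reversing Access Methods}\label{sec:closure}

In this section we define the test of Table~\ref{tab:results} and prove the upper bounds.

\paragraph{Propagating accessibility.}
The \emph{scope} of a method with inputs $X$ is $\cl(X)$ if the method is bounded, and the set of all positions of its relation otherwise. If a fact $g$ of a model matches an access, then the output contains a fact that agrees with $g$ on the scope.

The \emph{public} positions form the least set with two properties: it contains the scope of every method whose inputs it contains, and it contains $p$ whenever it contains a position above $p$. For a set $P$ of positions of a relation $R$, let $\reach(P)$ be the least set that contains $P$, the public positions of $R$, and the scope of every method on $R$ whose inputs it contains. We call $P$ \emph{stable} if $\reach(P)=P$. Note that $\reach(\emptyset)$ consists of the public positions of $R$.

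\paragraph{Closing the schema.}
A \emph{link} is a pair $(p,q)$ of distinct non-public positions of a relation such that $p\leftrightarrow q$ and $q\in\reach(p)$. It is \emph{reversible} if $(q,p)$ is also a link. The \emph{link graph} has the non-public positions as vertices. Its edges are the links, and the pairs of positions in the same class.

Let $\Sch^*$ be $\Sch$ with the constraints $\Sigma^*$. We obtain $\Sch^\circ$ from $\Sch^*$ by repeating the following step: if a link $(p,q)$ lies on a cycle and is not reversible, add a \emph{reverse method} with input $q$ and result bound~$1$. This makes the link reversible, and happens at most once for each $q$. So $\Sch^\circ$ is computable in polynomial time. It has the same public positions as $\Sch^*$, because the input of a reverse method is not public. In Example~\ref{ex:loop}, we add a method with input $\mathit{to}$.

\paragraph{Sealed instances.}
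The next definitions apply to either of $\Sch^*$ and $\Sch^\circ$. We mark some values as \emph{accessible}, always including the constants. We mark some facts as \emph{visible}, and call the others \emph{hidden}. Let $\Acc(g)$ be the set of positions where $g$ has an accessible value. A method is \emph{enabled} on a fact $g$ of its relation if its inputs are in $\Acc(g)$.

\begin{definition}\label{def:sealed}
A marked instance is \emph{sealed} if it satisfies the FDs and:
\begin{itemize}
\item all values of visible facts, and all values at public positions, are accessible;
\item whenever a method is enabled on a hidden fact $g$, the method is bounded and at least $k$ visible facts agree with $g$ on its inputs.
\end{itemize}
\end{definition}

Intuitively, a service holding a sealed instance never has to return a hidden fact. In a sealed instance, all sets $\Acc(g)$ are stable.

Conversely, we can \emph{seal} any instance that satisfies the FDs and whose sets $\Acc(g)$ are stable. Consider each of its facts $g$ and each method enabled on $g$, with scope $Y$. If $Y$ contains all positions of $g$, mark $g$ as visible. Otherwise add $k$ visible \emph{decoys}, which agree with $g$ on $Y$ and have fresh accessible values elsewhere. Adding a decoy preserves the FDs: if it agrees with an existing fact $f$ on $X$, then $X\subseteq Y$, so $f$, $g$ and the decoy all agree on $\cl(X)\subseteq Y$. The result maps homomorphically back to the original instance.

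A \emph{pendant} at $(v,p)$ is obtained by sealing a single fact $g$ with $v$ at position $p$ and distinct fresh values elsewhere. We set $\Acc(g)=\reach(p)$ if $v$ is accessible. Otherwise $p$ must not be public, and we set $\Acc(g)=\reach(\emptyset)$. In a pendant each value occurs at only one position, so all its facts can be mapped to any single fact of that relation, provided that $v$ is mapped accordingly.

We call $p$ \emph{open} if it is in the scope of a method whose inputs are in $\reach(p)$. The definitions give:
\begin{itemize}
\item[(O1)] The value $v$ occurs in a visible fact of a pendant at $(v,p)$ only if $v$ is accessible and $p$ is open.
\item[(O2)] In a sealed instance, an accessible value that occurs at an open position occurs there in a visible fact.
\end{itemize}

\paragraph{The visible part of an instance.}
Let $D$ satisfy the FDs. A relation is \emph{live} if it occurs in $D$, or if a UID leads to it from a live relation. We build an instance $E(D)$ in three steps:
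\begin{enumerate}
\item For each live relation, add to $D$ a \emph{generic fact} with distinct fresh values. Call the result $D_1$.
\item Mark as accessible the least set of values that contains the constants and makes $\Acc(g)$ stable for all $g\in D_1$. Seal $D_1$.
\item For each value $v$ of $D_1$ and each position $p$ above a position of $v$, add a pendant at $(v,p)$ if $v$ does not yet occur at $p$.
\end{enumerate}
The instance $E(D)$ is sealed. It is also \emph{tidy}, meaning that every value is saturated or is a non-constant occurring at only one position. Let $\Vis(D)$ be its set of visible facts. We write $\Vis^*(D)$ or $\Vis^\circ(D)$ to indicate the schema used.

Now let $Q$ be a UCQ. Take the canonical database of each disjunct and identify values as required by the FDs of $\Sigma^*$, discarding the disjunct if two constants are equated. We call the resulting instances the \emph{patterns} of $Q$. A model satisfies $Q$ iff some pattern maps to it.

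\begin{table}[t]
\centering
\caption{The trichotomy for a UCQ $Q$ under UIDs and FDs, over finite databases}
\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Condition} & \textbf{Answered by} & \textbf{Rounds}\\
\midrule
$\Vis^*(D)$ entails $Q$ for all patterns $D$ & Monotone plan & $O(1)$\\
Otherwise, $\Vis^\circ(D)$ entails $Q$ for all patterns $D$ & Exhaustive crawl, then a UCQ & $\Theta(n)$\\
Otherwise & No crawler & \\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:char}
For every UCQ $Q$, the conditions of Table~\ref{tab:results} characterize the three cases of Theorem~\ref{thm:main}. The lower bounds hold even for ranked access selections.
\end{theorem}

The upper bounds rest on the following lemma. Both of its parts concern crawls that use only the methods of the original schema.

\begin{lemma}\label{lem:upper}
Let $D$ satisfy the FDs, let $I$ be a model with $D\to I$, and fix an access selection.
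\begin{enumerate}
\item[(a)] $\Vis^\circ(D)$ maps to the facts retrieved by the exhaustive crawl.
\item[(b)] $\Vis^*(D)$ maps to the facts retrieved in its first $c$ rounds, where $c$ depends only on $D$ and $\Sch$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the retrieved facts and $A$ the known values at the end of the crawl. We show that every method of $\Sch^\circ$ has this property:
\begin{quote}
$(*)$ If $g\in I$ has values of $A$ at the inputs, then some fact of $F$ agrees with $g$ on the scope.
\end{quote}
This is clear for the original methods. By induction on the definition of public positions, it follows that all values at public positions are in $A$.

Assume $(*)$ for the methods added so far. For any current link $(p,q)$, the facts of its relation define a bijection from $I_p$ to $I_q$, which sends $A\cap I_p$ into $A\cap I_q$. So $|A\cap I_p|$ never decreases along the link graph. If $(p,q)$ is on a cycle, the bijection therefore sends $A\cap I_p$ \emph{onto} $A\cap I_q$, so $g_q\in A$ implies $g_p\in A$. As $q\ne p$ is not public, it is in the scope of a current method with inputs in $\reach(p)$. Hence, if $g_q\in A$, some fact of $F$ agrees with $g$ at $q$, and thus on $\cl(q)$. This is $(*)$ for the reverse method.

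As $I$ is a model, the homomorphism from $D$ extends to a homomorphism $e$ on the facts of $E(D)$ that are not decoys. By $(*)$ and induction, $e$ maps accessible values to $A$ and visible facts to $F$. We map each decoy of a fact $g$ to a fact of $F$ that agrees with $e(g)$ on the relevant scope. This proves (a).

For (b), the same argument uses only original methods. Each use of a method in the two inductions costs one round, and the number of uses depends only on $D$ and $\Sch$.
\end{proof}

\section{Completing Instances to Finite Models}\label{sec:completion}

We now turn to the construction of counterexamples. Our first tool extends an instance to a model without interfering with the facts already present.

\begin{definition}
A \emph{completion} of $D$ is a model $sD\cup W$, for some $s\ge1$, where $W$ is column-disjoint from $sD$, and where each value of $sD$ occurs only above the positions that it has in $sD$.
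\end{definition}

In particular, values saturated in $D$ do not occur in $W$, and neither do their copies. Copies of $D$ inherit its marking.

\begin{lemma}[Completion]\label{lem:completion}
Let $Z$ be a set of positions that contains the public positions, is closed upwards, and contains $\reach(p)$ for each $p\in Z$. Assume that every link within $Z$ that lies on a cycle is reversible. Let $D$ satisfy the FDs, with all sets $\Acc(g)$ stable and contained in $Z$. Let $M$ be a model with $D\to M$.

Then there is a completion $sD\cup W\to M$, and a marking of its new values, such that:
\begin{enumerate}
\item[(a)] each new value occurs exactly at the positions above some single position;
\item[(b)] for each $g\in W$, the set $\Acc(g)$ is $\reach(\emptyset)$, or $\reach(p)$ for some $p\in Z$.
\end{enumerate}
\end{lemma}

The idea is to build each relation of $W$ separately, with suitable numbers of accessible and inaccessible values in each column, and then to glue the columns together.

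\begin{proof}
\emph{Counters.}
Call an instance \emph{regular} if it satisfies the FDs, comes with a homomorphism to $M$, and has all its sets $\Acc(g)$ stable and contained in $Z$. For each position $p$ and each $m\in M_p$, the counter $\#[p,m]$ counts the values of column $p$ with image $m$. If $p\in Z$ is not public, a second counter $\#^a[p,m]$ counts the accessible ones.

For each fact $\mu$ of $M$ and positions $p\leftrightarrow q$ of $\mu$, we identify $\#[p,\mu_p]$ with $\#[q,\mu_q]$. If $(p,q)$ is a reversible link within $Z$, we also identify $\#^a[p,\mu_p]$ with $\#^a[q,\mu_q]$. Identified counters agree on every regular instance, because of the bijection between the two columns. Let $C$ be the set of counters after identification. Each regular instance $I$ has a vector of counts $\#I\in\mathbb{Q}^C$.

We arrange the counters in \emph{levels} $1,2,\ldots$, by going through the clusters in topological order. Within a cluster, we first go through the strongly connected components of the link graph in topological order, making one level from the counters $\#^a$ of each component that has any. We then make one level from all the counters $\#$ of the cluster. Identified counters have the same level. The level of $\#[p,m]$, and that of $\#^a[p,m]$, depend only on the class of $p$.

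\emph{Boxes.}
Let $\xi\in C$ be represented by $\#[i,m]$ or $\#^a[i,m]$, where $i$ is a position of $R$. Choose an $R$-fact $\mu$ of $M$ with $\mu_i=m$. Let $P=\reach(\emptyset)$ in the first case, and $P=\reach(i)$ in the second. Let $O$ be the set of positions $o$ of $R$ with $i\notin\cl(o)$. For $\ell\ge1$, the \emph{box} $B_\xi^\ell$ has one $R$-fact for each vector $x\in\{1,\ldots,\ell\}^O$. Its value at position $p$ is
\[
\bigl(p,\ (x_o)_{o\in O,\ p\notin\cl(o)}\bigr).
\]
The facts for $x\neq x'$ agree exactly on the intersection of the sets $\cl(o)$ with $x_o\ne x'_o$. This set is closed under the FDs, so the box satisfies them. We map all its facts to $\mu$, and mark as accessible the values at positions of $P$. The box is then regular.

If $i\in\cl(p)$, then $p\notin\cl(o)$ for all $o\in O$, so column $p$ has $\ell^{|O|}$ values. Otherwise $p\in O$, and the column has at most $\ell^{|O|-1}$ values. Hence $\ell^{-|O|}\,\#B_\xi^\ell$ converges as $\ell\to\infty$ to a vector $b_\xi$. This vector is $1$ on the counters $\#[p,\mu_p]$ with $i\in\cl(p)$, and on the counters $\#^a[p,\mu_p]$ with $i\in\cl(p)$ and $p\in P$. It is $0$ elsewhere.

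We claim that $b_\xi(\xi)=1$ and that all other nonzero entries of $b_\xi$ are at strictly higher levels. Indeed, let $i\in\cl(p)$. Either $p$ is in a later cluster than $i$, and there is nothing to show, or $p\leftrightarrow i$. Assume the latter.
\begin{itemize}
\item If $\xi=\#[i,m]$, then $\#[p,\mu_p]=\xi$. No counter $\#^a$ is involved, since all positions of $P$ are public.
\item If $\xi=\#^a[i,m]$, then $\#[p,\mu_p]$ is at a higher level. If $p\ne i$ is a non-public position of $P$, then $(i,p)$ is a link. Either this link leads to a later component, or it lies on a cycle. In the second case it is reversible, and $\#^a[p,\mu_p]=\xi$.
\end{itemize}
Thus the vectors $b_\xi$ form a triangular basis of $\mathbb{Q}^C$.

\emph{Balancing.}
Let $r$ be the number of positions, and $t_0=0$. We choose an integer \emph{target} $t_j$ for each level $j$, and coefficients $\lambda_\xi>0$, so that
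\[
t_j>|\adom(D)|+(r+1)\,t_{j-1}
\qquad\text{and}\qquad
\#D+\sum_{\xi\in C}\lambda_\xi b_\xi=\vec t,
\]
where $\vec t$ gives each counter the target of its level. This is done level by level. We take $t_j$ large enough to exceed the contribution of $D$ and of the lower levels to each counter of level $j$, and let $\lambda_\xi$ be the amount missing at $\xi$.

For large $\ell$, the rational vectors $\ell^{-|O|}\,\#B^\ell_\xi$ still form a basis. By continuity, the coefficients of $\vec t-\#D$ in this basis are still positive, and they are rational. Clearing denominators, we obtain $s\ge1$ and a disjoint union $W_0$ of boxes such that
\begin{equation}\label{eq:balance}
\#(sD)+\#W_0=s\,\vec t .
\end{equation}

\emph{Gluing.}
We now define the intended columns $N_p$. Put each value of $sD$ in all columns above its positions. Then go through the classes $K$ from the bottom up, and consider each $m$ that occurs in $M$ at the positions of $K$. Classes strictly below $K$ lie in earlier clusters. So the columns of $K$ contain at most $s(|\adom(D)|+rt)$ values of image $m$ so far, where $t$ is the largest target of an earlier cluster, or $0$ if there is none.

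We create new values of image $m$ and put them in all columns above $K$. First, if $K$ has counters $\#^a$, we create accessible values until these counters reach $s$ times their target. Second, we create values until the counters $\#$ reach $s$ times their target. The latter values are accessible iff $K$ is public. The growth of the targets ensures that both steps are possible.

If $p$ is public, all values of $N_p$ and of $(W_0)_p$ are accessible. If $p\notin Z$, none of them is. Together with~\eqref{eq:balance}, this gives for every $p$ a bijection from $(W_0)_p$ to $N_p\setminus(sD)_p$ that preserves accessibility and images in $M$. Let $W$ be the result of applying these bijections to the columns of $W_0$.

The instance $W$ satisfies the FDs and is column-disjoint from $sD$, so $sD\cup W$ satisfies the FDs. Its columns are the $N_p$, so it satisfies the UIDs. The remaining claims hold by construction.
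\end{proof}

We will use two variants of the lemma. First, the proof applies verbatim to a subset of the relations, keeping the dependencies implied among them and inheriting the public positions and the operator $\reach$. Second, we can ignore accessibility, by applying the lemma to a schema in which all positions are public. This shows that whenever $D$ satisfies the FDs and maps to a model $M$, some completion of $D$ maps to $M$. We call it a \emph{plain completion}.

\begin{corollary}\label{cor:sealed}
Let $S$ be sealed for $\Sch^\circ$, and let $M$ be a model with $S\to M$. There is a completion $sS\cup W\to M$, with a marking extending that of $sS$, in which $W$ is sealed for $\Sch^\circ$.
\end{corollary}

\begin{proof}
By construction of $\Sch^\circ$, Lemma~\ref{lem:completion} applies with $Z$ the set of all positions. Apply it, and seal the added part. This keeps the added part column-disjoint from the copies of $S$, and preserves the FDs and the existence of a homomorphism to $M$. Now only the fresh values of the new decoys can be unsaturated, and they are accessible. Take a plain completion of the whole instance. The facts that it adds use only copies of these values and new values. Mark these facts as visible and their values as accessible.
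\end{proof}

\section{Trading Hidden Facts}\label{sec:trades}

Our second tool replaces one part of a model by another that looks the same from outside. We borrow the name of this operation from design theory. In this section, $Q$ is any query preserved under homomorphisms, and the schema is either $\Sch^*$ or $\Sch^\circ$.

\begin{definition}
A \emph{trade} is a pair $(S,S')$ of sealed instances with the same accessible values and the same visible facts, such that every value is either saturated in both instances, or occurs at only one position, which is the same in both. The trade is \emph{separating} if $S'$ entails $Q$ and $S$ does not.
\end{definition}

\begin{lemma}\label{lem:swap}
If $(S,S')$ is a trade and $sS\cup W$ is a completion of $S$, then $sS'\cup W$ is a model. Here both instances are copied with the same renamings, and the new values of $W$ are chosen outside $sS'$.
\end{lemma}

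\begin{proof}
The values that $W$ shares with $sS$ or $sS'$ are exactly their unsaturated values, and each has the same single position in both. So $W$ is column-disjoint from $sS'$, and all values are saturated in the union.
\end{proof}

The next lemma shows that a trade can detach all hidden facts from the visible ones.

\begin{lemma}\label{lem:detach}
Let $E$ be sealed and tidy, with visible facts $F$. Let $M$ be a model in which the relations of $E$ are nonempty, and assume $F\to M$. Then there is a trade $(S,S')$ such that $S\to M$ and $S'$ is the disjoint union of $E$ with another instance.
\end{lemma}

\begin{proof}
Let $v$ range over the saturated values of $E$. Call $(v,p)$ \emph{secret} if $v\in E_p\setminus F_p$. In this case, by (O2), $v$ is inaccessible or $p$ is not open. Let $U(v)$ be the set of positions above a position of $v$ in $F$. Call a class $K$ \emph{spare} for $v$ if $v$ occurs at $K$ in $E$ and $K$ is disjoint from $U(v)$. Then $(v,p)$ is secret for all $p\in K$.

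Let $S'$ be the disjoint union of $E$ and of the following instances:
\begin{itemize}
\item a visible copy $F^\sharp$ of $F$, in which each value $u$ at position $p$ is replaced by a new accessible value $u^p$;
\item for each secret pair $(v,p)$, a new value $w_{v,p}$ with a pendant at every position above $p$;
\item for each class $K$ spare for $v$, a new value $z_{v,K}$ with a pendant at every position strictly above $K$.
\end{itemize}
The values $w_{v,p}$ and $z_{v,K}$ are accessible iff $v$ is. If $v$ is inaccessible, none of these positions is public, so the pendants are defined. We obtain $S$ from $S'$ by three moves:
\begin{enumerate}
\item For each secret pair $(v,p)$, exchange $v$ and $w_{v,p}$ in column $p$.
\item For each class $K$ spare for $v$, replace $v$ by $z_{v,K}$ in the columns of $K$.
\item In the facts that come from $E\setminus F$, replace each value $u\in F_p$ at position $p$ by $u^p$. Call the resulting facts $H$.
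\end{enumerate}

The first two moves rename columns injectively and preserve accessibility. By secrecy and (O1), they never rename a value in a column where it occurs in a visible fact. So they leave the visible facts unchanged and keep the instance sealed. After the third move, $H\cup F^\sharp$ is a copy of $E$ with each column renamed injectively. It is column-disjoint from the rest, which consists of $F$ and of pendants. Hence $S$ is sealed.

Moves 1 and 3 do not change the set of values of any column. After Move 2, the value $v$ occurs exactly at $U(v)$, and $z_{v,K}$ occurs exactly above $K$, so both are still saturated. Thus $(S,S')$ is a trade.

It remains to extend the homomorphism $h\colon F\to M$ to $S$. The instance $H\cup F^\sharp$ has no constants, shares no value with $F$, and uses each value at only one position. So we can map all its $R$-facts to one $R$-fact of $M$, for each $R$. Map $z_{v,K}$ to any value that occurs at $K$ in $M$. What remains are pendants, attached to $w_{v,p}$ above $p$, to $z_{v,K}$ above $K$, or to $v$ within $U(v)$. In each case, as $M$ satisfies the UIDs, the image of the attachment value occurs at the required position in some fact of $M$. We map the pendant to that fact.
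\end{proof}

We can now state the main result of this section. The remaining difficulty is that a live relation can be empty in $M$, if nothing visible reveals that it has a fact.

\begin{proposition}\label{prop:separating}
Let $D$ satisfy the FDs. If $D$ entails $Q$ and $\Vis(D)$ does not, then there is a separating trade.
\end{proposition}

\begin{proof}
Let $M$ be a model that violates $Q$, with a homomorphism $h\colon\Vis(D)\to M$. If all live relations are nonempty in $M$, apply Lemma~\ref{lem:detach} to $E(D)$. The resulting trade is separating, because $S\to M$ and $D\subseteq S'$.

Otherwise, let $\calN$ be the set of live relations that are empty in $M$. No UID leads to $\calN$ from a relation that is nonempty in $M$. Moreover, no method is enabled on an $\calN$-fact of $E(D)$, since $\Vis(D)$ would then contain an $\calN$-fact.

Let $Z$ be the set of positions of $\calN$ that are above a public position of a live relation. For $q\in Z$, choose such a public position, and let $u_q$ be the value there in the generic fact of its relation. This value is accessible, and occurs in $E(D)$ at all positions above $q$. It follows that no method on the relation of $q$ has its inputs in $\reach(q)$, so $\reach(q)=\{q\}\cup\reach(\emptyset)$. The generic facts show likewise that no method on a relation of $\calN$ has its inputs in $\reach(\emptyset)$.

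So $Z$ meets the hypotheses of Lemma~\ref{lem:completion} for the relations $\calN$, and contains no links. Apply that lemma to a fresh copy of the generic facts of $\calN$, mapped to the one-element model in which all relations of $\calN$ are nonempty. We obtain an instance $N$ in which these relations are nonempty and the dependencies among them hold. By (b), no method is enabled on $N$, so it is sealed with no visible facts. By (a) and the choice of the initial facts, each value $v$ of $N$ occurs exactly at the $\calN$-positions above some position $q(v)$. If $v$ is accessible, then $q(v)\in Z$.

Let $E$ consist of a pendant at $(v,p)$ for each value $v$ of $N$ and each position $p$ above $q(v)$ that is outside $\calN$. Its relations are live and not in $\calN$, hence nonempty in $M$. No UID leads from them to $\calN$, so $E$ is tidy, and it is sealed.

The visible facts of $E$ map to $M$. Indeed, if $v$ occurs in a visible fact of the pendant at $(v,p)$, then by (O1) $v$ is accessible and $p$ is open. By (O2), $u_{q(v)}$ occurs at $p$ in $\Vis(D)$, so we can map the pendant to a fact having $h(u_{q(v)})$ at $p$. The visible facts of any other pendant can go to any single fact of their relation.

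Let $(S,S')$ be given by Lemma~\ref{lem:detach} for $E$. We choose all values of $N$, $S$ and $S'$ outside $M$, and all fresh values outside $N$. Mark all facts of $M$ as visible and all its values as accessible. The values of $N$ are saturated in $S$ and in $S'\cup N$, so
\[
(S\cup M,\ \ S'\cup N\cup M)
\]
is a trade. Its left side maps to $M$, so it does not entail $Q$. If its right side entails $Q$, we are done. If not, the right side maps to a model $M'$ that violates $Q$. Then $\Vis(D)\to M'$ and all live relations are nonempty in $M'$, which is the case treated first.
\end{proof}

\section{Lower Bounds and Complexity}\label{sec:lower}

We now turn separating trades into databases that a crawler cannot tell apart. In the next two propositions, $Q$ is still any query preserved under homomorphisms.

\begin{proposition}\label{prop:never}
If there is a separating trade for $\Sch^\circ$, then no crawler answers $Q$, even for ranked access selections.
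\end{proposition}

\begin{proof}
Let $(S,S')$ be the trade, and let $M$ be a model that violates $Q$ with $S\to M$. Corollary~\ref{cor:sealed} gives a model $J=sS\cup W$ that maps to $M$, and hence violates $Q$. By Lemma~\ref{lem:swap}, $I=sS'\cup W$ is a model, and it satisfies $Q$.

Both models are sealed, with the same visible facts. Rank these facts first, in the same order. By Definition~\ref{def:sealed}, an access with accessible values never returns a hidden fact. So its output is the same in $I$ and $J$, and contains only accessible values. By induction, every crawler has the same run on $I$ and on $J$.
\end{proof}

A trade for $\Sch^*$ need not have a sealed completion: in Example~\ref{ex:loop}, the crawler must eventually reach the predecessor. But we can delay this by $d$ rounds using only $O(d)$ facts.

\begin{proposition}\label{prop:delay}
If there is a separating trade for $\Sch^*$, then every crawler that answers $Q$ needs $\Omega(n)$ rounds on models with at most $n$ facts, even for ranked access selections.
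\end{proposition}

\begin{proof}
Let $(S,S')$ and $M$ be as before. Take a plain completion $sS\cup W$ with a homomorphism $h$ to $M$. Call \emph{leak} an inaccessible value $x$ of $sS$ that occurs in $W$. A leak $x$ occurs at a single position $p$ in $sS$ and in $sS'$, and $p$ is not public.

For each leak $x$, take a fact $g$ on the relation of $p$, with distinct fresh values and $\Acc(g)=\reach(\emptyset)$. Map it to a fact of $M$ with $h(x)$ at $p$. Seal it for $\Sch^\circ$ and apply Corollary~\ref{cor:sealed}. This gives a sealed model $N_x\to M$ with an inaccessible value $y$ at position $p$, whose image is $h(x)$.

Let $d\ge1$. For each leak $x$, add $d$ disjoint copies $N_x^1,\ldots,N_x^d$ of $N_x$ to both $sS\cup W$ and $sS'\cup W$. Let $y_1,\ldots,y_d$ be the copies of $y$, and let $y_0=x$. Now permute these values \emph{in column $p$ only}: replace $y_j$ by $y_{j-1}$ for $1\le j\le d$, and $y_0$ by $y_d$. The effect is to insert the copies as a chain between $W$ and the trade.

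Let $J$ and $I$ be the two resulting instances. Permuting a column preserves all constraints, so they are models, with $O(d)$ facts. The permuted values have the same image in $M$, so $J\to M$ and $J$ violates $Q$. We still have $S'\to I$, so $I$ satisfies $Q$.

Rank the facts so that the visible facts of the trade and of the $N_x^j$ come first, and so that the facts common to $I$ and $J$ are in the same order. The permutation has not changed the visible facts. Let $A_t$ consist of the accessible values, the values of $W$, and the values of the $N_x^j$ with $j\le t$. We claim that for $t<d$, an access with values in $A_t$ has the same output in $I$ and $J$, with values in $A_{t+1}$.

Call a fact \emph{late} if it is a hidden fact that comes from $sS$, from $sS'$, or from some $N_x^j$ with $j>t+1$. No inaccessible value of a late fact is in $A_t$. So if a late fact matches the access, then the method is enabled on it. By sealing, the method is bounded and $k$ visible facts also match. Hence no late fact is returned. All other facts are common to $I$ and $J$ and have their values in $A_{t+1}$, which proves the claim.

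The constants are in $A_0$. So every crawler has the same first $d$ rounds on $I$ and on $J$, and a correct crawler must use more than $d$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that $\Vis^\circ(D)$ entails $Q$ for all patterns $D$. Run the exhaustive crawl, and accept iff some $\Vis^\circ(D)$ maps to the retrieved facts. This test is a UCQ. It is sound by assumption, and complete by Lemma~\ref{lem:upper}(a). If the condition holds for $\Vis^*$, then Lemma~\ref{lem:upper}(b) gives a monotone plan in the same way.

Every pattern entails $Q$. So if the condition fails for $\Vis^*$, Propositions~\ref{prop:separating} and~\ref{prop:delay} give the $\Omega(n)$ bound. If it fails for $\Vis^\circ$, Propositions~\ref{prop:separating} and~\ref{prop:never} show that no crawler answers $Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:char} gives the trichotomy and the claim about rankings. The values of the bounds affect $\Vis(D)$ only through the number $k$ of decoys. Changing $k$ gives a homomorphically equivalent instance, so these values are irrelevant.

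For NP membership, we compute the patterns and their visible parts in polynomial time, with $k=1$. Each visible part satisfies the FDs. Chase it with the UIDs of $\Sigma^*$, adding a fact only when a value is missing from a column, and using fresh values at the other positions. Each new fact is column-disjoint from the previous ones, so the FDs remain true. By Theorem~\ref{thm:ab}, the visible part entails $Q$ iff some disjunct of $Q$ holds in this chase. This is containment under UIDs, which is in NP~\cite{JK}. There is one such test for each pattern.

For NP-hardness, take one binary relation, no constraints, and one unbounded method with both positions as inputs. Given a graph $G$, let $Q$ consist of the edges of $G$, on variables, together with the six edges between three distinct constants. Both visible parts consist of these six edges. They entail $Q$ iff $G$ is $3$-colorable.
\end{proof}

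\paragraph{Plans with negation.}
An RA-plan uses a constant number of rounds, so it can exist only in the first case of the trichotomy:

\begin{corollary}\label{cor:ra}
Under UIDs and FDs with nonempty left-hand sides, an RA-plan answers a UCQ over finite instances iff a monotone plan does. This is NP-complete to decide, and is unaffected by replacing all result bounds by~$1$.
\end{corollary}

\paragraph{Recursive queries.}
Our arguments also show that counting and negation do not help to answer queries far more general than UCQs, such as Datalog queries.

\begin{corollary}
Under the same constraints, let $Q$ be a Boolean query preserved under homomorphisms. Some crawler answers $Q$ iff, for every model that satisfies $Q$ and every access selection, the facts retrieved by the exhaustive crawl entail $Q$.
\end{corollary}

\begin{proof}
If the condition holds, accept iff the retrieved facts entail $Q$. Conversely, assume that a crawler answers $Q$, and let $I$ be a model satisfying $Q$. Then $I$ entails $Q$. By Propositions~\ref{prop:separating} and~\ref{prop:never}, so does $\Vis^\circ(I)$, which maps to the retrieved facts by Lemma~\ref{lem:upper}(a).
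\end{proof}

\section{Wider Inclusion Dependencies}\label{sec:wider}

One may wonder whether the gap between $O(1)$ and $\Omega(n)$ holds for all dependencies. It fails as soon as inclusion dependencies can export two variables.

\begin{proposition}
There is a schema with FDs and inclusion dependencies of width at most two, and a conjunctive query, for which the optimal number of rounds is $\Theta(\sqrt n)$.
\end{proposition}

\begin{proof}
Take binary relations $R_\alpha,R_\beta,R_\gamma$ in which both positions are keys, and make all six columns equal using UIDs. A model defines permutations $\alpha,\beta,\gamma$ of a finite set. We impose the equations $\beta\alpha=\gamma\alpha\beta$, $\gamma\alpha=\alpha\gamma$ and $\gamma\beta=\beta\gamma$. For each equation, we use a relation with one position for each vertex of its commutative diagram. A UID requires every point to occur at the initial vertex, and one dependency of width two enforces each edge. Models thus describe the finite actions of the discrete Heisenberg group $\Gamma$.

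Add a unary relation $T$. The only methods are a membership test on $T$ and a method on $R_\gamma$ whose input is the first position. Let $Q$ be $\exists x~R_\gamma(x,c)\wedge T(x)$. If $c$ is not a point, one access shows that $Q$ is false. Otherwise, let $d$ be the length of its $\gamma$-cycle. Walking around this cycle answers $Q$ in $O(d)$ rounds.

Let $H$ be the stabilizer of $c$, so that $H\cap\langle\gamma\rangle=\langle\gamma^d\rangle$. The image of $H$ in $\Gamma/\langle\gamma\rangle\cong\mathbb{Z}^2$ has some finite index $e$. Two elements of $H$ that lift a basis of this image have commutator $\gamma^{\pm e}$, so $d$ divides $e$. The orbit of $c$ therefore has $de\ge d^2$ points, and $d\le\sqrt n$.

Conversely, let $\Gamma$ act on $(\mathbb{Z}/d\mathbb{Z})^2$ by $\alpha(a,b)=(a+1,b)$, $\beta(a,b)=(a,a+b)$ and $\gamma(a,b)=(a,b+1)$, with $c=(0,0)$. This takes $O(d^2)$ facts. The two models with $T=\emptyset$ and $T=\{(0,-1)\}$ disagree on $Q$, and give the same responses for $d-1$ rounds.
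\end{proof}

\section{Summary and Conclusion}\label{sec:conc}

We have determined which Boolean UCQs a crawler can answer through result-bounded methods on finite databases, under UIDs and FDs with nonempty left-hand sides. Loops add exactly the ability to reverse methods along cycles. Whenever this ability is needed, it costs linearly many rounds, so a client limited to $o(n)$ rounds answers no more UCQs than a monotone plan.

We have not treated FDs with an empty left-hand side, which are not preserved by disjoint unions. We have also counted rounds rather than individual calls, and it would be useful to know the optimal number of calls in the first two cases of the trichotomy. Finally, Section~\ref{sec:wider} raises the question of which round complexities can occur with composite foreign keys.

\end{document}
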